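# Minimax Estimation of Ill-Conditioned Bandable Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Negahban showed that a $p\times p$ precision matrix with decay exponent $\alpha$ can be estimated from $n$ observations with squared spectral error of order $n^{-2\alpha/(2\alpha+1)}+(\log p)/n$, provided that its condition number is bounded. We determine how far this proviso can be weakened. Suppose that the data are Gaussian, that the eigenvalues of the precision matrix lie between $1/\kappa$ and a constant, and that $p$ is polynomial in $n$ with $p/n\to\infty$. We prove that the same minimax rate holds if and only if $\kappa=O(n^{2\alpha})$. We also find the threshold, up to a constant factor, for all larger $p$ with $\log p=o(n)$. The upper bound uses only that each variable has variance at most $\kappa$. Consistent estimation has a second threshold, at $\kappa=n^{2\alpha+1+o(1)}$. For subgaussian data we attain the classical rate for all $\kappa\le n^{2\alpha}/(\log n)^{2\alpha+1}$.

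## 1 Introduction

When variables have a natural order, it is common to assume that the entries of their precision matrix $\Omega=\Sigma^{-1}$ decay away from the diagonal. The minimax theory for such bandable matrices also assumes that the spectrum of $\Omega$ stays in a fixed compact subset of $(0,\infty)$. This excludes random walks, autoregressions close to a unit root, and variables measured on very different scales. We ask how small the least eigenvalue of $\Omega$ can be before estimation becomes harder.

**Past work:** Cai, Zhang and Zhou [4] found the spectral norm rate for bandable covariance matrices, and Cai and Yuan [3] attained it adaptively. Put

$$
\gamma=\frac{2\alpha}{2\alpha+1},\qquad r=n^{-\gamma}+\frac{\log p}{n}.
$$

Hu and Negahban [7] proved that $r$ is also the rate for bandable precision matrices. They invert diagonal blocks of width $3k$ of the sample covariance and keep the central parts. Liu and Ren [10] independently used this idea for bandable Cholesky factors. Both papers assume a bounded condition number.

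If $\lambda_{\min}(\Omega)\ge1/\kappa$, the Schur complement argument of [7] bounds the bias of block inversion by a multiple of $\kappa k^{-2\alpha}$. For polynomial $p$ and the optimal $k$, this is small enough only when $\kappa=O(n^{\alpha/(2\alpha+1)})$. The closest work on ill-conditioned matrices is that of Chen and Sanz-Alonso [6]. They assume exponential decay on a lattice, where blocks of side $\log(n\kappa)$ suffice. We know of no earlier result that identifies the admissible range of $\kappa$ under polynomial decay.

**Our contributions:** Let $\mathfrak R(\kappa)$ be the Gaussian minimax risk, in squared spectral norm, over the class of [7] with the lower eigenvalue bound relaxed from $1/M_0$ to $1/\kappa$. Section 2 gives the full definition. Set

$$
\kappa_*=n^{2\alpha+1}r^{1/\gamma}.
$$

**Theorem 1.1.** *Let $n\to\infty$ with $p/n\to\infty$ and $\log p=o(n)$, and let $\kappa=\kappa_n\ge M_0$. Then*

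$$
\mathfrak R(\kappa)\asymp n^{-\frac{2\alpha}{2\alpha+1}}+\frac{\log p}{n}
\qquad\text{if and only if}\qquad \kappa=O(\kappa_*).
$$

*When $\log p=O(n^{1/(2\alpha+1)})$, the condition reads $\kappa=O(n^{2\alpha})$.*

For $\alpha=1$ and polynomial $p$, the condition number may therefore grow like $n^2$, and no faster. We prove three further statements.

- The upper bound needs only $\max_j\Sigma_{jj}\le\kappa$, and the estimator does not use $\kappa$. For variables of bounded variance, the lower eigenvalue assumption of [7] can be dropped altogether (Theorem 3.1).
- Consistent estimation is possible when $\kappa=o(n^{2\alpha+1})$, and this exponent cannot be raised (Theorem 3.1 and Proposition 3.3).
- Under subgaussian sampling, which is the setting of [7], the rate $r$ is attained for $\kappa\le n^{2\alpha}/(\log n)^{2\alpha+1}$ (Theorem 3.4).

Section 2 describes the model and the estimator. Section 3 proves the risk bounds, and Section 4 lists what remains open. Auxiliary lemmas are proved in Appendix A.

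**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms. We set $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, with associated norm $\|\cdot\|_\Sigma$. The vectors supported on an index set $N$ form the subspace $\mathbb R^N$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the model.

## 2 Background and problem set-up

Fix $\alpha,M>0$ and $M_0>1$. Let $\mathcal A$ be the compact convex set of symmetric $p\times p$ matrices $\Omega=(\omega_{ij})$ such that

$$
0\preceq\Omega\preceq M_0I,\qquad \max_j\sum_{i:\,|i-j|\ge h}|\omega_{ij}|\le Mh^{-\alpha}\quad\text{for all integers }h\ge1. \tag{1}
$$

Any two elements of $\mathcal A$ are within $M_0$ of each other. Define

$$
\mathcal F(\kappa)=\{\Omega\in\mathcal A:\Omega\succeq\kappa^{-1}I\},\qquad
\mathcal G(\kappa)=\{\Omega\in\mathcal A:\Omega\succ0,\ \max_j(\Omega^{-1})_{jj}\le\kappa\}.
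$$

Then $\mathcal F(\kappa)\subset\mathcal G(\kappa)$, and the class of [7] is $\mathcal F(M_0)$.

The data matrix $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. centered rows with covariance $\Sigma=\Omega^{-1}$. Its columns are denoted $\mathbf X_j$. Except in Section 3.3 the rows are Gaussian, and

$$
\mathfrak R(\kappa)=\inf_{\hat\Omega}\sup_{\Omega\in\mathcal F(\kappa)}\mathbb E\|\hat\Omega-\Omega\|^2 .
$$

A simple example shows why block inversion cannot reach $\kappa=n^{2\alpha}$. Let $\kappa\ge4$ and $X_1=\xi+ch^{-\alpha}X_{h+1}$, where $\xi,X_2,\dots,X_p$ are independent. Give $X_{h+1}$ variance $\kappa/2$ and the others variance $2$. For small $c$ the precision matrix lies in $\mathcal F(\kappa)$, and $\omega_{11}=1/2$. Inverting a block of $\Sigma$ that omits the index $h+1$ gives $(2+c^2\kappa h^{-2\alpha}/2)^{-1}$ instead. For $h=n$ and $\kappa=n^{2\alpha}$ this is an error of constant order. On the other hand, a block of the sample covariance that contains $1,\dots,n+1$ is singular.

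### 2.1 Estimation procedure

We estimate quadratic forms of $\Omega$ in local directions and then fit a matrix to these estimates.

*Directions.* Given a bandwidth $k$, divide $\{1,\dots,p\}$ into consecutive blocks of length $k$, the last possibly shorter. A *window* is a block together with its successor, if it has one. For each window $I$, choose a $1/4$-net of the unit sphere of $\mathbb R^I$ with at most $9^{2k}$ points. Let $\mathcal W_k$ be the union of these nets, so that $|\mathcal W_k|\le81^kp$.

*One quadratic form.* Let $w$ be a point of the net of $I$. Put $d_j=\operatorname{dist}(j,I)$, $m=\lfloor n/32\rfloor$ and

$$
y=\mathbf Xw,\qquad \mathbf Z=\mathbf X-yw^\top,\qquad
\lambda_j=\begin{cases}0,&d_j<m,\\ 2\sqrt{\log(ed_j/m)},&d_j\ge m.\end{cases}
$$

Let $\Pi$ be the Euclidean projection onto the polyhedron

$$
\mathcal C=\{v\in\mathbb R^n:\ |\mathbf Z_j^\top v|\le\lambda_j\|\mathbf Z_j\|\text{ for all }j\}.
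$$

We estimate $w^\top\Omega w$ by

$$
\hat\theta_w=\frac{\operatorname{div}\Pi(y)}{\langle y,\Pi(y)\rangle}. \tag{2}
$$

The divergence is taken in $y$ with $\mathbf Z$ fixed. We set $\hat\theta_w=0$ if (2) is undefined.

*The matrix.* Let $\hat\Omega_k$ be the solution of least Frobenius norm of

$$
\min_{A\in\mathcal A}\ \max_{w\in\mathcal W_k}|w^\top Aw-\hat\theta_w|. \tag{3}
$$

Our estimator is $\hat\Omega=\hat\Omega_{\hat k}$, where

$$
\hat\kappa=\max_j\frac{\|\mathbf X_j\|^2}{n},\qquad
\hat\nu=\frac1n+\frac{\hat\kappa}{n^{2\alpha+1}},\qquad
\hat k=\lceil\hat\nu^{-1/(2\alpha+1)}\rceil .
$$

Throughout, we write

$$
k_0=\lceil n^{1/(2\alpha+1)}\rceil,\qquad x_0=\log(81^{k_0}pn^2).
$$

Thus $\hat k\le k_0\le x_0$ and $nr\le x_0\le Cnr$. If $x_0>n/32$, we simply take $\hat\Omega=0$.

### 2.2 Implementation details

The vector $\Pi(y)$ is the residual of the Lasso of $y$ on $\mathbf Z$ with penalty $\sum_j\lambda_j\|\mathbf Z_j\||\beta_j|$. Its divergence is $n$ minus the usual estimate of the degrees of freedom [17]. With $n$ in the numerator, (2) would have the form of the nodewise estimator of a diagonal entry of $\Omega$ in [19].

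Degrees-of-freedom corrections are familiar in variance estimation [14]. Yu and Bien [22] bound the error of a Lasso variance estimate by a multiple of $\|\beta\|_1\sqrt{(\log p)/n}$, with no eigenvalue condition on the design. Regression on order $n$ neighbors, with thresholds that grow with distance, appears in the Frobenius norm analysis of [10].

In (2), the penalty level is of constant order at distances comparable to $n$. The Lasso then overfits, but the numerator compensates for this. As a result, no logarithmic factor enters $\kappa_*$.

Each $\hat\theta_w$ costs one Lasso fit, and (3) is a convex program. The number of directions, however, is exponential in $k$.

## 3 Rate optimality under the spectral norm

### 3.1 Upper bound under the spectral norm

**Theorem 3.1.** *For all $n$, $p$ and $\kappa$, the estimator of Section 2.1 satisfies*

$$
\sup_{\Omega\in\mathcal G(\kappa)}\mathbb E\|\hat\Omega-\Omega\|^2
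\le C\Big\{r+\Big(\frac{\kappa}{n^{2\alpha+1}}\Big)^{\gamma}\Big\}
=Cr\Big\{1+\Big(\frac{\kappa}{\kappa_*}\Big)^{\gamma}\Big\}.
$$

#### 3.1.1 Proof of Theorem 3.1

If $x_0>n/32$, then $r\ge c$ and the claim is trivial. We therefore assume $x_0\le n/32$, which gives $k_0\le m$.

The proof uses three lemmas. The first is deterministic and applies to any numbers $\hat\theta_w$.

**Lemma 3.1.** *If $\Omega\in\mathcal A$ and $|\hat\theta_w-w^\top\Omega w|\le\delta$ for all $w\in\mathcal W_k$, then $\|\hat\Omega_k-\Omega\|\le12\delta+2Mk^{-\alpha}$.*

The second is an exponential form of Stein's identity. Its proof is a classical Gaussian change of variables; see [5, Appendix B] for a recent use of that device, and [2] for the corresponding variance identity.

**Lemma 3.2.** *Let $g\sim N(0,I_n)$, and let $f:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz with almost everywhere symmetric Jacobian. For $0<x\le n/4$, with probability at least $1-2e^{-x}$,*

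$$
|\operatorname{div}f(g)-\langle g,f(g)\rangle|\le\sqrt{x/n}\,\big(2n+\tfrac12\|f(g)\|^2\big).
$$

The third controls the denominator in (2). It adapts an idea of Rothvoss [15] from discrepancy theory.

**Lemma 3.3.** *Let $k\le m$. Fix $\mathbf Z$, a vector $\mu\in\mathbb R^n$ and $\sigma>0$. If $y=\mu+\sigma g$ with $g\sim N(0,I_n)$, then with probability at least $1-2e^{-n/32}$,*

$$
\langle y,\Pi(y)\rangle\ge\min(1,\sigma^2)\,n/8 .
$$

Fix $k\le k_0$, a window $I$ and a unit vector $w\in\mathbb R^I$. Write $b=\Omega w$ and $\theta=w^\top\Omega w\in(0,M_0]$. Let $b^{(h)}$ be the restriction of $b$ to $\{j:d_j\ge h\}$. The submatrix of $\Omega$ with these rows and with columns in $I$ has absolute row and column sums at most $Mh^{-\alpha}$. Hence

$$
\|b^{(h)}\|_1\le\sqrt{2k}\,Mh^{-\alpha},\qquad \|b^{(h)}\|\le Mh^{-\alpha}. \tag{4}
$$

We have $\mathbf Z_j=\mathbf X_j$ for $j\notin I$. Summing (4) over the ranges $2^im\le d_j<2^{i+1}m$ gives, for every $v\in\mathcal C$,

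$$
|\langle\mathbf Zb,v\rangle|\le\sqrt{n\hat\kappa}\sum_j\lambda_j|b_j|
\le C\sqrt{nk\hat\kappa}\sum_{i\ge0}\sqrt{i+2}\,(2^im)^{-\alpha}
\le Cn\sqrt{k\hat\nu}. \tag{5}
$$

Next, $b^\top\Sigma b=\theta$ and $b^\top\Sigma(I_p-ww^\top)=0$. So $g=\theta^{-1/2}\mathbf Xb$ is standard Gaussian and independent of $\mathbf Z$. Since $\mathbf Xb=\theta y+\mathbf Zb$,

$$
y=\theta^{-1/2}g-\theta^{-1}\mathbf Zb .
$$

Condition on $\mathbf Z$ and let $f(g)=\theta^{1/2}\Pi(y)$. This map is $1$-Lipschitz and piecewise affine, and its Jacobians are orthogonal projections. Moreover,

$$
\operatorname{div}f(g)=\operatorname{div}\Pi(y),\qquad
\langle g,f(g)\rangle=\theta\langle y,\Pi(y)\rangle+\langle\mathbf Zb,\Pi(y)\rangle .
$$

Because $0\in\mathcal C$, we have $\|\Pi(y)\|^2\le\langle y,\Pi(y)\rangle$, and so $\|f(g)\|^2\le M_0\langle y,\Pi(y)\rangle$.

Apply Lemma 3.2 with $x=x_0$ and Lemma 3.3 with $\sigma^2=1/\theta\ge1/M_0$. Together with (5), they show that with probability at least $1-4e^{-x_0}$,

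$$
|\hat\theta_w-\theta|
\le\frac{|\langle\mathbf Zb,\Pi(y)\rangle|+2\sqrt{nx_0}}{\langle y,\Pi(y)\rangle}+\frac{M_0}2\sqrt{\frac{x_0}n}
\le C\big(\sqrt{k\hat\nu}+\sqrt r\big). \tag{6}
$$

There are at most $n81^{k_0}p=e^{x_0}/n$ directions with $k\le k_0$. Also, $\mathbb P(\hat\kappa>4\kappa)\le pe^{-n/2}\le1/n$ by the chi-square tail bound. So, outside an event of probability $5/n$, inequality (6) holds for all these directions and $\hat\kappa\le4\kappa$. Lemma 3.1 then gives

$$
\|\hat\Omega-\Omega\|^2\le C\big(r+\hat k\hat\nu+\hat k^{-2\alpha}\big).
$$

If $\hat\nu\le1$, the right side is at most $C(r+\hat\nu^\gamma)$. If $\hat\nu>1$, the loss is at most $M_0^2\le M_0^2\hat\nu^\gamma$. In both cases $\hat\nu^\gamma\le n^{-\gamma}+(4\kappa/n^{2\alpha+1})^\gamma$. The exceptional event adds at most $5M_0^2/n\le Cr$ to the risk. ∎

If $p\le m$, every $\lambda_j$ is zero and the left side of (5) vanishes. Then $\hat\Omega_{k_0}$ has risk $O(r)$ for every $\kappa$. Some growth condition on $p$ is therefore needed in Theorem 1.1.

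### 3.2 Lower bound under the spectral norm

**Theorem 3.2.** *There is a constant $n_0$ such that, if $p\ge n\ge n_0$, $r\le1$ and $\kappa\ge\kappa_*$, then*

$$
\mathfrak R(\kappa)\ge c\,r\,t^\gamma,\qquad
t=\min\Big\{\Big(\frac\kappa{\kappa_*}\Big)^{\frac1{2\alpha+1}},\ \frac pn,\ r^{-1/\gamma}\Big\}.
$$

Theorem 1.1 follows from the two bounds. If $\kappa=O(\kappa_*)$, Theorem 3.1 gives $\mathfrak R(\kappa)=O(r)$. The lower bound of [7, Section 3.2], which is proved with Gaussian distributions, gives $\mathfrak R(\kappa)\ge\mathfrak R(M_0)\ge cr$. If instead $\kappa/\kappa_*$ is unbounded, then $t\to\infty$ along a subsequence, and $\mathfrak R(\kappa)/r$ is unbounded. The same argument proves Theorem 1.1 for the class $\mathcal G(\kappa)$.

**Subparameter space construction:** We let a short group of variables depend weakly on a sparse subset of a long group with large variances. The dependence is hard to detect, but it changes the precision matrix on the short group. Random rank-one cross-covariances were used for independence testing in [13], and sparse priors for variance estimation in [21].

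Let $\tau=tr^{1/\gamma}$. Under the hypotheses, $1\le t\le n$ and $1/n\le\tau\le1$. For a small constant $c_0\le1/16$, put

$$
\Delta=c_0\tau^{\gamma/2},\qquad k=\lceil\tau^{\gamma-1}\rceil,\qquad s=\lceil n\tau^{\gamma/2}/8\rceil .
$$

Let $K=sq$ be the largest multiple of $s$ not exceeding $tn/2$. We have $k\le2n^{1-\gamma}$ and $n\tau^{\gamma/2}\ge n^{1-\gamma/2}$. So, for large $n$,

$$
\max(k,2n\Delta)\le s\le n\tau^{\gamma/2}/4,\qquad tn/4\le K\le tn/2,\qquad \kappa\ge4. \tag{7}
$$

Form $J=\lfloor p/(k+K)\rfloor\ge1$ disjoint cells of $k+K$ consecutive indices. Each cell has a short part of length $k$ and a long part of length $K$. Let $\Omega_0$ be diagonal, with entries $2/\kappa$ on the long parts and $1/2$ elsewhere.

Draw the following independently:

- a uniformly random cell;
- a uniformly random vector $u\in\{\pm k^{-1/2}\}^k$;
- a vector $v\in\mathbb R^K$ with one nonzero entry $\pm\sqrt{\Delta/s}$ in each of $s$ groups of $q$ coordinates, the positions and signs being independent and uniform.

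Let $A$ equal $\begin{pmatrix}0&uv^\top\\vu^\top&0\end{pmatrix}$ on the chosen cell and zero elsewhere. The alternative is

$$
\Omega=\Omega_0^{1/2}(I+A)^{-1}\Omega_0^{1/2}.
$$

Since $\|u\|=1$ and $\|v\|^2=\Delta$, on the chosen cell we have

$$
\Omega-\Omega_0=\frac1{1-\Delta}
\begin{pmatrix}\frac\Delta2uu^\top&-\kappa^{-1/2}uv^\top\\-\kappa^{-1/2}vu^\top&\frac2\kappa vv^\top\end{pmatrix}. \tag{8}
$$

#### 3.2.1 Proof of Theorem 3.2

Let $\mathbb P_0$ be the law of the sample under $\Omega_0$, and let $\bar{\mathbb P}$ be the mixture over the alternatives. The next two lemmas hold for $c_0$ small and $n_0$ large.

**Lemma 3.4.** *The matrix $\Omega_0$ and every alternative belong to $\mathcal F(\kappa)$.*

**Lemma 3.5.** *We have $\mathbb E_0(d\bar{\mathbb P}/d\mathbb P_0)^2\le3$.*

By [18, Lemmas 2.6 and 2.7],

$$
\int\min(d\mathbb P_0,d\bar{\mathbb P})\ge\frac1{2\,\mathbb E_0(d\bar{\mathbb P}/d\mathbb P_0)^2}\ge\frac16 .
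$$

The upper left block of (8) shows that $\|\Omega-\Omega_0\|\ge\Delta/2$ for every alternative. Thus any estimate is at distance at least $\Delta/4$ either from $\Omega_0$ or from all the alternatives. Le Cam's argument gives

$$
\mathfrak R(\kappa)\ge\frac12\Big(\frac\Delta4\Big)^2\frac16=\frac{c_0^2}{192}\,r\,t^\gamma .\qquad ∎
$$

#### 3.2.2 The threshold for consistency

By Theorem 3.1, the risk tends to zero when $\kappa=o(n^{2\alpha+1})$ and $\log p=o(n)$. We now show that this exponent is optimal.

**Proposition 3.3.** *Fix $\varepsilon>0$. If $p\ge n^{1+\varepsilon}$ and $\kappa\ge n^{2\alpha+1+\varepsilon}$, then $\liminf_{n\to\infty}\mathfrak R(\kappa)>0$.*

*Proof.* We use a result of Verzelen and Gassiat [21, Theorem 4.5]. Consider the regression $Y=\beta^\top Z+\sigma\xi$, where $Z\sim N(0,S)$ in $\mathbb R^K$ and $\xi\sim N(0,1)$ are independent. Put $\eta=\beta^\top S\beta/\operatorname{Var}Y$. For each $\varsigma>0$ there is $M_1>1$ with the following property. If $n^{1+\varsigma}/K\to0$, then the minimax squared risk for $\eta$ from $n$ observations stays bounded away from zero. Here $\beta$, $\sigma$ and $S$ are unknown, and $S$ has spectrum in $[1/M_1,M_1]$.

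Take $K=\lceil n^{1+2\varsigma}\rceil$, with $\varsigma$ so small that $K=o(p)$ and $K^{2\alpha+1}=o(\kappa)$. Suppose we have $2n$ regression observations. Let $\hat s^2$ be the mean of $Y^2$ over the first $n$. The ratio $\chi=\operatorname{Var}Y/\hat s^2$ has a parameter-free law and tends to $1$ in probability.

From each of the other $n$ observations, form the vector

$$
\big(Y/\hat s+\xi',\ \sqrt{\kappa/(2M_1)}\,Z,\ \xi''\big)\in\mathbb R^p,
$$

where $\xi'$ and the coordinates of $\xi''$ are new independent $N(0,2)$ variables. Given $\hat s$, this vector is Gaussian with precision matrix

$$
\Omega=T^\top\operatorname{diag}\Big(\frac1{2+\chi(1-\eta)},\ \frac{2M_1}\kappa S^{-1},\ \frac12I\Big)T,\qquad
T=I-e_1(0,\tilde\beta^\top,0),
$$

where $\tilde\beta=\sqrt{2M_1/\kappa}\,\beta/\hat s$. Note that $\|\tilde\beta\|^2\le2M_1^2\chi/\kappa$.

Suppose that $\chi\le2$ and $n$ is large. The middle factor has spectrum in $[2/\kappa,1/2]$, and $\|T-I\|=o(1)$. Hence $\Omega$ has spectrum in $[1/\kappa,1]$. Its entries vanish beyond distance $K$ from the diagonal, and its off-diagonal absolute row sums are $O(\sqrt{K/\kappa})=o(K^{-\alpha})$. So $\Omega\in\mathcal F(\kappa)$.

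Finally, $1/\omega_{11}=2+\chi(1-\eta)$. If $\mathfrak R(\kappa)\to0$ along a subsequence, then $3-1/\hat\omega_{11}$, clipped to $[0,1]$, is uniformly consistent for $\eta$ along it. Averaging over $\xi'$ and $\xi''$ does not increase the squared risk. This contradicts the cited theorem. ∎

### 3.3 Upper bound for subgaussian data

Stein's identity is specific to Gaussian data. We now assume only that each centered observation $X$ satisfies

$$
\|v^\top X\|_{\psi_2}\le\varrho\|v\|_\Sigma\qquad\text{for all }v\in\mathbb R^p. \tag{9}
$$

Constants may depend on $\varrho$. Since $\Sigma\succeq M_0^{-1}I$, the subgaussian assumption of [7] implies (9).

**Theorem 3.4.** *For $n\ge3$ and all $p$, there is an estimator with $\mathbb E\|\hat\Omega-\Omega\|^2\le Cr$ for every centered distribution that satisfies (9) and has*

$$
\Omega\in\mathcal F\big(n^{2\alpha}/(\log n)^{2\alpha+1}\big).
$$

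#### 3.3.1 Proof of Theorem 3.4

Put $\kappa=n^{2\alpha}/(\log n)^{2\alpha+1}$. We may assume that $r$ is below a small constant, and hence that $n$ is large. We use (3) with $k=k_0$ and new estimates $\hat\theta_w$. Fix $I$ and $w$, and keep the notation $d_j$, $b=\Omega w$ and $\theta=\|b\|_\Sigma^2\le M_0$.

For a small constant $c_1$, set

$$
L=\lceil\log_2(1/r)\rceil,\quad m_1=\lfloor c_1n/L\rfloor,\quad
N=\{j:d_j<m_1\},\quad F=\{j:m_1\le d_j<n^2\}.
$$

We have $L\le C\log n$. Also, $(x_0+k\log n)/m_1\to0$ as $r\to0$. In particular $|N|\le4m_1$.

*Nearby variables.* We remove their effect by an iteration on independent batches. This is a Neumann series bias correction, related to the polynomial estimators of [8].

From the first third of the sample, take disjoint batches of sizes

$$
n_l=\Big\lfloor\frac n{12}\big(L^{-1}+2^{l-L}\big)\Big\rfloor,\qquad 0\le l\le L,
$$

with empirical second moment matrices $\hat\Sigma_l$. Let $H$ be the pseudoinverse of $(\hat\Sigma_0)_{NN}$, padded with zeros. Define a random affine map $\Psi$ by

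$$
a_0=a,\qquad a_l=a_{l-1}+H(w-\hat\Sigma_la_{l-1}),\qquad \Psi(a)=a_L .
$$

Let $\bar a$ denote the point of $a+\mathbb R^N$ closest to $b$ in $\|\cdot\|_\Sigma$.

**Lemma 3.6.** *Fix $a,z$ with $\|a\|_\Sigma,\|z\|_\Sigma\le C_0$, and let $x_0\le x\le m_1$. With probability at least $1-6Le^{-x}$,*

$$
\|\Psi(a)\|_\Sigma\le C,\qquad |\langle z,\Psi(a)-\bar a\rangle_\Sigma|\le C\sqrt{x/n},
$$

*where $C$ may also depend on $C_0$.*

*Distant variables.* Let $\Psi'$ be an independent copy of $\Psi$, built from the second third of the sample. Let $\tilde\Sigma$ be the second moment matrix of the last third. Define

$$
Q(a,a')=w^\top\Psi(a)+w^\top\Psi'(a')-\Psi(a)^\top\tilde\Sigma\,\Psi'(a'),
$$

$$
\mathcal B=\{a\in\mathbb R^F:\|a\|\le Mm_1^{-\alpha},\ \|a\|_1\le\sqrt{2k}\,Mm_1^{-\alpha}\},\qquad
\hat\theta_w=\max_{a\in\mathcal B}\min_{a'\in\mathcal B}Q(a,a').
$$

**Lemma 3.7.** *The set $\mathcal B$ lies in the convex hull of a finite set $\mathcal V$ such that $\log|\mathcal V|\le Ck\log n$ and $\|v\|_\Sigma\le C/\sqrt{\log n}$ for all $v\in\mathcal V$.*

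Let $a^*$ be the restriction of $b$ to $F$. By (4), $a^*\in\mathcal B$. Hence $\|a^*\|_\Sigma\le C$ and

$$
\min_{a'\in\mathcal B}Q(a^*,a')\le\hat\theta_w\le\max_{a\in\mathcal B}Q(a,a^*). \tag{10}
$$

Inequality (4) also gives

$$
\|\overline{a^*}-b\|_\Sigma\le\|b^{(n^2)}\|_\Sigma\le M\sqrt\kappa\,n^{-2\alpha}\le M\sqrt r. \tag{11}
$$

Since $\Sigma b=w$,

$$
Q(a,a^*)-\theta=-\langle\Psi(a)-b,\Psi'(a^*)-b\rangle_\Sigma-\Psi(a)^\top(\tilde\Sigma-\Sigma)\Psi'(a^*).
$$

Fix $a$ with $\|a\|_\Sigma\le C$, and let $x_0\le x\le m_1$. Lemma 3.6 bounds $\|\Psi(a)\|_\Sigma$. Conditionally on $\Psi$, apply the same lemma to $\Psi'(a^*)$ with $z=\Psi(a)-b$. With (11), this bounds the first term. Bernstein's inequality, in the form (13) below, bounds the second term conditionally on $\Psi$ and $\Psi'$. Thus, with probability at least $1-CLe^{-x}$,

$$
|Q(a,a^*)-\theta|\le C\sqrt{x/n}. \tag{12}
$$

Put $\ell=\sqrt{\log n}$ and $x_1=x_0+\log|\mathcal V|$. Then $x_1\le m_1$ and $x_1\le C\ell^2x_0$. Apply (12) at $a=0$ with $x=x_0$, and at each $a=\ell v$, $v\in\mathcal V$, with $x=x_1$. Because $Q(\cdot,a^*)$ is affine,

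$$
|Q(v,a^*)-\theta|\le(1-\ell^{-1})|Q(0,a^*)-\theta|+\ell^{-1}|Q(\ell v,a^*)-\theta|\le C\sqrt r .
$$

This holds for all $v\in\mathcal V$, and hence on $\mathcal B$, with probability at least $1-CLe^{-x_0}$. By symmetry the same is true of $Q(a^*,\cdot)$. So (10) gives $|\hat\theta_w-\theta|\le C\sqrt r$.

The union bound over $\mathcal W_k$ has failure probability at most $CL/n^2\le C/n$. Lemma 3.1 and the bound $\|\hat\Omega_k-\Omega\|\le M_0$ finish the proof. ∎

## 4 Discussion

For Gaussian data with $p$ polynomial in $n$ and $p\ge n^{1+\varepsilon}$, conditioning has two thresholds. It does not affect the rate up to $\kappa\asymp n^{2\alpha}$, and it rules out consistency beyond $n^{2\alpha+1+o(1)}$. The obstruction in both cases comes from variables at distance $n$ or more, of which there are too many to regress out.

Three questions remain open.

1. Between the two thresholds, the bounds of Theorems 3.1 and 3.2 have different exponents. We have not determined the exact rate there.
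2. For subgaussian data and such $p$, Theorems 3.2 and 3.4 locate the first threshold only within a factor $(\log n)^{2\alpha+1}$.
3. Our estimators take time at least exponential in the bandwidth. We do not know whether a polynomial-time estimator attains the rate $r$ at $\kappa\asymp\kappa_*$.

## A Proofs of auxiliary lemmas

### A.1 Proof of Lemma 3.1

Let $D=\hat\Omega_k-\Omega$. Since $\Omega$ is feasible in (3), we have $|w^\top Dw|\le2\delta$ on $\mathcal W_k$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. So $\|D_{II}\|\le4\delta$ for every window $I$.

It follows that the block diagonal, block superdiagonal and block subdiagonal parts of $D$ each have norm at most $4\delta$. The remainder is symmetric and supported on $|i-j|>k$. By (1), its absolute row sums, and hence its norm, are at most $2Mk^{-\alpha}$. ∎

### A.2 Proof of Lemma 3.2

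For $|t|\le1/2$, the map $z\mapsto z+tf(z)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables in the Gaussian integral gives

$$
\mathbb E\Big[\det(I+t\nabla f(g))\exp\big(-t\langle g,f(g)\rangle-\tfrac{t^2}2\|f(g)\|^2\big)\Big]=1 .
$$

The eigenvalues of $\nabla f$ lie in $[-1,1]$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. So the determinant is at least $\exp(t\operatorname{div}f-t^2n)$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$
t\big(\operatorname{div}f(g)-\langle g,f(g)\rangle\big)\le x+t^2\big(n+\tfrac12\|f(g)\|^2\big).
$$

Take $t=\pm\sqrt{x/n}$. ∎

### A.3 Proof of Lemma 3.3

Define

$$
\phi(y)=\max_{v\in\mathcal C}\big\{\langle y,v\rangle-\tfrac12\|v\|^2\big\}
=\tfrac12\big(\|y\|^2-\operatorname{dist}(y,\mathcal C)^2\big).
$$

The maximum is attained at $\Pi(y)$, so $0\le\phi(y)\le\langle y,\Pi(y)\rangle$.

The function $\phi$ is convex and even. Anderson's inequality [1] says that translating a symmetric convex set cannot increase its centered Gaussian measure. Applied to the sublevel sets of $\phi$, it shows that $\phi(\mu+\sigma g)$ stochastically dominates $\phi(\sigma g)$. Choosing $v=\min(1,\sigma)\Pi(g)$ shows that $\phi(\sigma g)\ge\min(1,\sigma^2)\phi(g)$. It remains to prove that $\phi(g)\ge n/8$ with the stated probability.

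Let $V$ be the orthogonal complement of the columns $\mathbf Z_j$ with $d_j<m$. There are at most $2k+2m\le n/8$ such columns, so $\dim V\ge7n/8$. Let $g_V$ be the projection of $g$ onto $V$. Since $\mathcal C\subset V$, we have $\phi(g)=\phi(g_V)$.

Each positive distance $d_j$ occurs at most twice. Hence

$$
\sum_{j:\,d_j\ge m}e^{-\lambda_j^2/2}\le2\sum_{d\ge m}\Big(\frac m{ed}\Big)^2\le\frac{4m}{e^2}.
$$

By Šidák's inequality [16], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Using $1-u\ge e^{-3u/2}$ for $0\le u\le e^{-2}$, we obtain

$$
\mathbb P(g_V\in\mathcal C)\ge\prod_{j:\,d_j\ge m}\big(1-e^{-\lambda_j^2/2}\big)\ge e^{-m}.
$$

Gaussian concentration [11] gives

$$
\mathbb P(g_V\in\mathcal C)\,\mathbb P\big(\operatorname{dist}(g_V,\mathcal C)\ge u\big)\le e^{-u^2/4}.
$$

So $\operatorname{dist}(g_V,\mathcal C)^2\le n/4$ except with probability $e^{m-n/16}\le e^{-n/32}$.

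The bound $\mathbb P(\chi_d^2\le d-2\sqrt{dx})\le e^{-x}$ of [9], with $x=n/32$, gives $\|g_V\|^2\ge n/2$ except with probability $e^{-n/32}$. When both inequalities hold, $\phi(g_V)\ge n/8$. ∎

### A.4 Proof of Lemma 3.4

The spectrum of $\Omega_0$ lies in $[2/\kappa,1/2]$, so $\Omega_0\in\mathcal F(\kappa)$. Since $\|A\|=\sqrt\Delta\le1/2$, we have $\frac23\Omega_0\preceq\Omega\preceq2\Omega_0$. Hence $\kappa^{-1}I\preceq\Omega\preceq I$.

The upper left block of (8) has absolute row sums at most $\Delta$, and its entries lie within distance $k$ of the diagonal. The other entries lie within distance $2K$. As $s\ge k$ and $\kappa\ge4$, their absolute row sums are at most

$$
\frac43\sqrt{\frac{\Delta s}{k\kappa}}+\frac{8\Delta}{3\kappa}\le2\sqrt{\frac{\Delta s}{k\kappa}} .
$$

By the choice of parameters and (7), we have $\Delta k^\alpha\le2^\alpha c_0$ and $\Delta s/k\le c_0n\tau$. Therefore

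$$
\frac{\Delta s}{k\kappa}(2K)^{2\alpha}\le\frac{c_0n\tau(tn)^{2\alpha}}\kappa=\frac{c_0t^{2\alpha+1}\kappa_*}{\kappa}\le c_0 .
$$

The sum in (1) is thus at most $(2^\alpha c_0+2\sqrt{c_0})h^{-\alpha}$, which is below $Mh^{-\alpha}$ for small $c_0$. ∎

### A.5 Proof of Lemma 3.5

Multiply each observation by $\Omega_0^{1/2}$. The null covariance becomes $I$ and the alternative becomes $I+A$. For two alternatives $A,A'$, a Gaussian integral shows that the product of their likelihood ratios has null expectation $\det(I-AA')^{-n/2}$. The integral converges because $\|A\|,\|A'\|\le1/2$.

This expectation equals $1$ if the cells differ. If they coincide, it equals $(1-z)^{-n}$, where $z=\langle u,u'\rangle\langle v,v'\rangle$. Since $|z|\le1/2$, we have $(1-z)^{-n}\le1+e^{2nz}$. Averaging over independent draws of $A$ and $A'$ gives

$$
\mathbb E_0(d\bar{\mathbb P}/d\mathbb P_0)^2\le1+J^{-1}\,\mathbb Ee^{2nz}.
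$$

We can write $\langle v,v'\rangle=(\Delta/s)\sum_{i=1}^s\zeta_i$. The $\zeta_i$ are independent, equal $\pm1$ with probability $1/(2q)$ each, and vanish otherwise. Put $\vartheta=2n\Delta\langle u,u'\rangle/s$, so that $|\vartheta|\le1$ by (7). Then

$$
\mathbb E[e^{2nz}\mid u,u']=\Big(1+\frac{\cosh\vartheta-1}q\Big)^s\le e^{\Lambda\langle u,u'\rangle^2},\qquad
\Lambda=\frac{4n^2\Delta^2}K\le\frac{16c_0^2n\tau^\gamma}t .
$$

*Case 1: $\log p\le n^{1-\gamma}$.* Here $r\le2n^{-\gamma}$, so $n\tau/t\le2^{1/\gamma}$. Hence $\Lambda\le16\cdot2^{1/\gamma}c_0^2\tau^{\gamma-1}\le k/4$ for small $c_0$. The variable $\langle u,u'\rangle$ is an average of $k$ independent signs. With an independent $\xi\sim N(0,1)$,

$$
\mathbb Ee^{\Lambda\langle u,u'\rangle^2}=\mathbb Ee^{\sqrt{2\Lambda}\,\xi\langle u,u'\rangle}\le\mathbb Ee^{\Lambda\xi^2/k}\le\sqrt2 .
$$

*Case 2: $\log p>n^{1-\gamma}$.* Here $\tau^\gamma/t\le r\le2(\log p)/n$, so $\Lambda\le32c_0^2\log p\le\frac18\log p$. For large $n$ we have $J\ge\lfloor p/n^2\rfloor\ge\sqrt p$. Hence $J^{-1}e^\Lambda\le1$.

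In both cases the second moment is at most $3$. ∎

### A.6 Proof of Lemma 3.6

We use two standard consequences of (9); see [20, Theorems 2.8.1 and 4.6.1]. Let $\hat\Sigma$ be the second moment matrix of $h$ observations. For fixed $u,v$ and $1\le x\le h$, with probability at least $1-2e^{-x}$,

$$
|u^\top(\hat\Sigma-\Sigma)v|\le C\|u\|_\Sigma\|v\|_\Sigma\sqrt{x/h}. \tag{13}
$$

With $x$ replaced by $d+x\le h$ on the right, the bound holds simultaneously for all $u,v$ in a fixed subspace of dimension $d$.

Let $U$ be the span of $a$ and $\mathbb R^N$, which has dimension at most $4m_1+1$. The batch sizes satisfy $n_l\ge(n/24)\max(L^{-1},2^{l-L})$. So, if $c_1$ is small, with probability at least $1-2(L+1)e^{-x}$,

$$
|u^\top(\hat\Sigma_l-\Sigma)v|\le\tfrac1{10}\|u\|_\Sigma\|v\|_\Sigma\qquad(u,v\in U,\ 0\le l\le L). \tag{14}
$$

On this event, the restriction of $H\Sigma$ to $\mathbb R^N$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Sigma$ and has spectrum in $[10/11,10/9]$. Thus $G=I-H\Sigma$ has norm at most $1/9$ on $(\mathbb R^N,\|\cdot\|_\Sigma)$. The identity $\langle u,Hq\rangle_\Sigma=(H\Sigma u)^\top q$, used for $u\in\mathbb R^N$, also gives

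$$
\|H(\hat\Sigma_l-\Sigma)v\|_\Sigma\le\tfrac19\|v\|_\Sigma\qquad(v\in U).
$$

By the definition of $\bar a$, the vector $\Sigma\bar a-w$ vanishes on $N$, so $Hw=H\Sigma\bar a$. The errors $e_l=a_l-\bar a$ lie in $\mathbb R^N$ and satisfy

$$
e_l=Ge_{l-1}-H(\hat\Sigma_l-\Sigma)a_{l-1}. \tag{15}
$$

Hence $\|e_l\|_\Sigma\le\frac29\|e_{l-1}\|_\Sigma+\frac19\|\bar a\|_\Sigma$. Since $\|\bar a-b\|_\Sigma\le\|a-b\|_\Sigma\le C$, every $\|a_l\|_\Sigma$ is at most $C$. This proves the first claim.

Let $z'$ be the $\Sigma$-orthogonal projection of $z$ onto $\mathbb R^N$, and put $z_l=H\Sigma G^{L-l}z'$. Iterating (15) gives

$$
\langle z,e_L\rangle_\Sigma=\langle z,G^Le_0\rangle_\Sigma-\sum_{l=1}^Lz_l^\top(\hat\Sigma_l-\Sigma)a_{l-1}.
$$

Both $z_l$ and $a_{l-1}$ depend only on batches $0,\dots,l-1$. We may therefore apply (13) conditionally to each summand, at a total cost of $2Le^{-x}$ in probability. On the event (14) we have $\|z_l\|_\Sigma\le C9^{l-L}$. Consequently,

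$$
|\langle z,e_L\rangle_\Sigma|\le C9^{-L}+C\sum_{l=1}^L9^{l-L}\sqrt{2^{L-l}x/n}\le C\sqrt{x/n},
$$

where the last step uses $9^{-L}\le r\le\sqrt{x/n}$. ∎

### A.7 Proof of Lemma 3.7

We use the sorting argument of [12]. If $F$ is empty, take $\mathcal V=\{0\}$. Otherwise put $\delta=Mm_1^{-\alpha}$.

Given $a\in\mathcal B$, order its coordinates by decreasing magnitude and split it into pieces of $2k$ coordinates. The Euclidean norms of the pieces sum to at most $\|a\|+\|a\|_1/\sqrt{2k}\le2\delta$. So $a$ is a convex combination of $2k$-sparse vectors in $\mathbb R^F$ of norm at most $2\delta$.

For each support of size $\min(2k,|F|)$, take a $1/2$-net of the unit sphere with at most $5^{2k}$ points and multiply it by $4\delta$. The convex hull of these points contains the ball of radius $2\delta$ on that support. Let $\mathcal V$ be the union over all supports.

Since $|F|\le2n^2$, we have $|\mathcal V|\le(10n^2)^{2k}$. Finally, every $v\in\mathcal V$ satisfies

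$$
\|v\|_\Sigma\le4\delta\sqrt\kappa\le C\Big(\frac{\log n}n\Big)^\alpha\frac{n^\alpha}{(\log n)^{\alpha+1/2}}=\frac C{\sqrt{\log n}}.\qquad ∎
$$
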